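\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\perm}{\mathrm{Perm}}
\newcommand{\ds}{\mathrm{DS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Tight Approximation Thresholds for the Quadratic Assignment Problem and the Gromov-Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov-Wasserstein problem compares two metric spaces by optimizing a quadratic function over couplings. It was recently shown to be NP-Hard. We ask how much of the optimum an efficient algorithm can still secure, under the two standard measures that ignore additive constants.

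First, for $n$-point spaces and any loss, we find a bijection that achieves an $\Omega(1/n)$ fraction of the improvement that the best bijection makes over a random one. The previous guarantee was $\Omega(1/n^2)$. The exponent is optimal: a fraction $n^{-1+\epsilon}$ is NP-Hard to achieve, even for Euclidean point clouds.

Second, we find a solution that beats the worst one by an $\Omega(1/\sqrt n)$ fraction of the range of the objective. This holds for the squared loss, for symmetric Quadratic Assignment Problems with arbitrary signs, and for all concave quadratic minimization problems over doubly stochastic matrices. For the last class the exponent is optimal under the planted clique hypothesis. For the first two it is optimal if weak correlation between random graphs is hard to detect.
\end{abstract}

\section{Introduction}

Optimal transport compares two distributions on one space. The Gromov-Wasserstein (GW) problem \cite{Memoli} compares distributions on two different metric spaces. It searches for a coupling under which distances on one side resemble distances on the other.

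Suppose both spaces have $n$ points and carry uniform measures. Put $P_{ij}=d_X(x_i,x_j)^q$ and $Q_{kl}=d_Y(y_k,y_l)^q$. Up to normalization, the $p$-th power of the GW distance is
\begin{equation}\label{eq:gw}
\min_{X\in\ds(n)}~\sum_{ijkl}|P_{ij}-Q_{kl}|^p\,X_{ik}X_{jl}.
\end{equation}
Here $\ds(n)$ is the set of doubly stochastic matrices. Its vertices form the set $\perm(n)$ of permutation matrices, and we identify a permutation $\sigma$ with the matrix having ones in the cells $(i,\sigma i)$.

Breitung, Gervens and P\"orzgen \cite{BGP} and Soh \cite{Soh} proved that \eqref{eq:gw} is NP-Hard. Soh's reduction uses $p=q=2$ and Euclidean point clouds. We call this case the {\em Euclidean GW problem}. Its objective is concave on $\ds(n)$ \cite{Vayer,Ryner,Soh}, so some permutation is optimal and the problem is a Quadratic Assignment Problem (QAP). Exact hardness leaves open what a polynomial-time algorithm can guarantee, and this is the question we take up.

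\subsection{Approximating the Gromov-Wasserstein problem}

We change sign and consider the problem
\begin{equation}\label{eq:f}
\max~~f(X)=\sum_{ijkl}C_{ijkl}X_{ik}X_{jl}\qquad\text{over }\ds(n)\text{ or over }\perm(n),
\end{equation}
with rational coefficients. The cost is {\em symmetric} if $C_{ijkl}=C_{jikl}=C_{ijlk}$. Every GW cost is symmetric, whatever the loss. When $p=2$, the sign-changed objective of \eqref{eq:gw} equals $2\,\tr(PXQX^T)$ plus a constant.

{\bf Two measures of approximation.} The passage between GW and QAP discards constants, so we use measures that do not depend on them. Let $f_{\max}$ and $f_{\min}$ be the extreme values on the feasible set, and let $\bar f$ be the average over $\perm(n)$. An algorithm with output $X$ has
\begin{align*}
\text{{\em advantage ratio} }\alpha\quad&\text{if}\quad f(X)-\bar f\ \ge\ (f_{\max}-\bar f)/\alpha,\\
\text{{\em range ratio} }\alpha\quad&\text{if}\quad f(X)-f_{\min}\ \ge\ (f_{\max}-f_{\min})/\alpha.
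\end{align*}
The first is the advantage over a random assignment \cite{BS,HV}. The second, also called the differential ratio, is the usual measure in non-convex quadratic programming \cite{Vavasis,BR}. For randomized algorithms we replace $f(X)$ by its expectation. A single run then has ratio $2\alpha$ with probability at least $1/(2\alpha)$, so repetition gives ratio $2\alpha$ with high probability.

{\bf Results.} The table lists our bounds. Each lower bound holds for every fixed $\epsilon>0$.
\begin{center}\small
\begin{tabular}{lllll}
\hline
Problem & Measure & Algorithm & Lower bound & Assumption\\
\hline
Symmetric costs over $\perm(n)$ & advantage & $O(n)$ & $n^{1-\epsilon}$ & $\mathrm P\ne\mathrm{NP}$\\
Euclidean GW & advantage & $O(n)$ & $n^{1-\epsilon}$ & $\mathrm P\ne\mathrm{NP}$\\
General costs over $\perm(n)$ & advantage & $O(n^2)$ \cite{BS} & $n^{2-\epsilon}$ & $\mathrm P\ne\mathrm{NP}$\\
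Convex $f$ over $\ds(n)$ & range & $O(\sqrt n)$ & $n^{1/2-\epsilon}$ & planted clique\\
GW with $p=2$; symmetric QAP & range & $O(\sqrt n)$ & $n^{1/2-\epsilon}$ & correlated graphs\\
Euclidean GW & range & $O(\sqrt n)$ & $n^{1/4-\epsilon}$ & planted clique\\
\hline
\end{tabular}
\end{center}
The algorithms are Theorems \ref{thm:adv} and \ref{thm:range}, and they are randomized. The lower bounds are Theorems \ref{thm:np}, \ref{thm:pc} and \ref{thm:corr}. The first and third rows show that the symmetry of distances is worth a factor of $n$.

Three limitations should be noted. The first row compares with the best bijection, so it applies to \eqref{eq:gw} itself when a bijection is optimal. The lower bounds for the range ratio rest on average-case hypotheses. The last row is not tight.

\subsection{Quadratic Optimization over Other Polytopes and Related Problems}

{\bf The simplex and the cube.} Over the simplex, every range ratio $1+\epsilon$ is achievable in polynomial time \cite{BdK}. Over the Boolean cube, the advantage ratio $O(\log n)$ is achievable \cite{CW}. Bellare and Rogaway \cite{BR} ruled out approximation schemes over general polytopes.

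{\bf The Quadratic Assignment Problem.} Barvinok and Stephen \cite{BS} showed that random sampling has advantage ratio $O(n^2)$. We know of no better earlier bound for symmetric costs. Barvinok \cite{Barvinok} approximates the largest absolute value of $\tr(PXQX^T)$ on $\perm(n)$ within a factor $\epsilon n$.

For non-negative $P$ and $Q$, Makarychev, Manokaran and Sviridenko \cite{MMS} find a permutation of value $\Omega(f_{\max}/\sqrt n)$, improving on \cite{NS}. That guarantee is vacuous when all distances are comparable, since every permutation then meets it. Theorem \ref{thm:range} implies it for symmetric matrices, and remains meaningful after shifting the entries.

{\bf Notation.} We write $I$ for the identity, $J$ for the all-ones matrix, and $H=I-J/n$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. We assume $n\ge6$ throughout.

\section{Quadratic Optimization over Permutation Matrices}\label{sec:adv}

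\begin{theorem}\label{thm:adv}
There is a randomized polynomial-time algorithm with advantage ratio $O(n)$ for symmetric costs over $\perm(n)$. In particular, there is one for the Euclidean GW problem.
\end{theorem}

Here is the idea. Suppose the identity is optimal. It collects the reward of a pair $\{i,j\}$ through $i\mapsto i$, $j\mapsto j$. By symmetry, $i\mapsto j$, $j\mapsto i$ collects the same reward. These crossed assignments use each off-diagonal cell only once, so we can draw one at random without disturbing the linear part of $f$. A linear program finds an equally good random assignment without knowing the optimum. This gains a $1/n^2$ fraction of the quadratic part. The main work is to show that the gain can be repeated $\Omega(n)$ times, although negative coefficients may be far larger than positive ones.

\medskip
{\bf [Step 1 -- Separating the linear and quadratic parts]:} Let $\mathcal E$ be the set of unordered pairs $ij$ of distinct indices. Call $x\in\R^{\mathcal E}$ {\em balanced} if all its degrees $d_i=\sum_{j\ne i}x_{ij}$ vanish. A balanced vector satisfies
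\begin{equation}\label{eq:bal}
\sum_{e}x_e=0,\qquad\sum_{j\notin\{u,v\}}x_{uj}=-x_{uv},\qquad\sum_{e\cap\{u,v\}=\emptyset}x_e=x_{uv}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the balanced vectors. Its kernel consists of the vectors $x_{ij}=a_i+a_j$, and
\begin{equation}\label{eq:proj}
(\Pi x)_{ij}=x_{ij}-\frac{d_i+d_j}{n-2}+\frac{\sum_ud_u}{(n-1)(n-2)}.
\end{equation}
Since the cost is symmetric, $w(ij,kl)=2C_{ijkl}$ is a well-defined $\mathcal E\times\mathcal E$ matrix. Put $h=\Pi w\Pi$. All rows and columns of $h$ are balanced. We write $[e]$ for the basis vector of $e$, and $h(a,b)=a^Thb$ for vectors $a,b$.

\begin{lemma}\label{lem:decomp}
There is a matrix $L$ with zero row and column sums such that
\[
f(\sigma)=\bar f+\sum_iL_{i,\sigma i}+\sum_eh(e,\sigma e)\qquad\text{for all }\sigma\in\perm(n).
\]
For uniformly random $\sigma$, and for $u\ne v$ and $s\ne t$,
\begin{align}
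\E[f\mid\sigma u=s]-\bar f&=\frac n{n-1}L_{us},\label{eq:one}\\
\E[f\mid\sigma u=s,\ \sigma v=t]-\bar f&=L_{us}+L_{vt}+\frac{L_{us}+L_{ut}+L_{vs}+L_{vt}}{n-2}+\frac{n-1}{n-3}\,h(uv,st).\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde\sigma$ be the permutation matrix that $\sigma$ induces on $\mathcal E$. Then $f(\sigma)$ is $\langle w,\tilde\sigma\rangle$ plus a linear function of $\sigma$. Since $\tilde\sigma$ commutes with $\Pi$, we have $\langle w,\tilde\sigma\Pi\rangle=\langle h,\tilde\sigma\rangle$. Let $\Gamma$ be the $\mathcal E\times[n]$ incidence matrix. Then $I-\Pi=\Gamma(\Gamma^T\Gamma)^{-1}\Gamma^T$ and $\tilde\sigma\Gamma=\Gamma\sigma$, so $\langle w,\tilde\sigma(I-\Pi)\rangle$ is linear in $\sigma$. On $\perm(n)$, a linear function is a constant plus a linear function with zero row and column sums. The constant is $\bar f$, because the other terms have mean zero.

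Given $\sigma u=s$, the $L$-term has mean $L_{us}+L_{us}/(n-1)$, and the $h$-term has mean zero by balance. Given also $\sigma v=t$, the entries of $L$ outside rows $u,v$ and columns $s,t$ sum to $L_{us}+L_{ut}+L_{vs}+L_{vt}$. For the $h$-term, group the pairs by the size of their intersection with $\{u,v\}$ and apply \eqref{eq:bal} in both arguments. This gives $h(uv,st)$ times
\begin{equation}\label{eq:factor}
1+\frac2{n-2}+\binom{n-2}2^{-1}=\frac{n-1}{n-3}.
\end{equation}
\end{proof}

Put $M(e)=\max_{e'}|h(e,e')|$ and $M'(e')=\max_e|h(e,e')|$. The analysis uses the two quantities
\[
\Phi=\max_\sigma\sum_e\max\{h(e,\sigma e),0\},\qquad\Psi=\sum_e\big(M(e)+M'(e)\big).
\]
The algorithm never computes $\Phi$. Clearly $\Phi\le\Psi$, and
\begin{equation}\label{eq:upper}
f_{\max}-\bar f\ \le\ n\max_{u,s}L_{us}+\Phi.
\end{equation}

{\bf [Step 2 -- What random sampling achieves]:} We first embed a Boolean cube in $\perm(n)$.

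\begin{lemma}\label{lem:cube}
Given $\tau\in\perm(n)$, one can efficiently sample a set $T\subseteq[n]$ and a family of permutations $\sigma_z$, $z\in\{\pm1\}^T$, with the following properties.
\begin{enumerate}
\item[(a)] $f(\sigma_z)$ is a multilinear polynomial in $z$ of degree at most two. Let $b_{ij}$ be its coefficient of $z_iz_j$, taken to be zero unless $i,j\in T$. Then $\E\,b_{ij}=\kappa\,h(ij,\tau(ij))$, where $\kappa\ge1/100$ depends only on $n$.
\item[(b)] If $\tau$ and $z$ are uniformly random, then so is $\sigma_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lfloor n/2\rfloor$. Choose $m$ disjoint ordered pairs $(i,i')$ of rows uniformly at random. Independently choose $m$ disjoint ordered pairs $(k,k')$ of columns. Let $T$ consist of the rows $i$ such that both $i$ and $k=\tau i$ come first in their pairs. For $i\in T$, let $\sigma_z$ send $(i,i')$ to $(k,k')$ if $z_i=1$, and to $(k',k)$ otherwise. Match the remaining rows and columns by one uniformly random bijection. For uniform $\tau$ the construction is invariant under relabeling the columns, which proves (b).

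Each term of $f(\sigma_z)$ depends on at most two signs. For $i,j\in T$ with $k=\tau i$ and $l=\tau j$,
\[
b_{ij}=\tfrac14\,h\big([ij]-[ij']-[i'j]+[i'j'],\ [kl]-[kl']-[k'l]+[k'l']\big).
\]
Two given rows $i,j$ both come first with probability $\frac{m(m-1)}{n(n-1)}$. Given this, $(i',j')$ is a uniform ordered pair outside $\{i,j\}$. By \eqref{eq:bal} and \eqref{eq:factor}, averaging over it replaces the first argument by $\frac{n-1}{n-3}[ij]$. The columns behave in the same way and are independent of the rows. Hence $\kappa=\frac14\big(\frac{m(m-1)}{n(n-3)}\big)^2\ge\frac1{100}$.
\end{proof}

\begin{lemma}\label{lem:sample}
In polynomial time one can find a random $\sigma$ with $\E f(\sigma)-\bar f\ge c_1\Psi/n^2$, where $c_1>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\mu=\E|f-\bar f|$ under the uniform distribution. A polynomial $g$ of degree two in random signs satisfies $\|g\|_4\le3\|g\|_2$ by Bonami's inequality \cite{ODonnell}, and so $\|g\|_1\ge\|g\|_2/9$ by H\"older's inequality. Lemma \ref{lem:cube} and Jensen's inequality now give, for uniform $\tau$,
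\[
\mu\ \gtrsim\ \E\Big(\sum_eb_e^2\Big)^{1/2}\ \gtrsim\ \E\Big(\sum_eh(e,\tau e)^2\Big)^{1/2}\ \ge\ \E\max_e|h(e,\tau e)|.
\]
For each $e$ choose $\phi(e)$ with $|h(e,\phi(e))|=M(e)$. Let $Z$ count the pairs with $\tau e=\phi(e)$. Condition on this event for one pair $e$. Each of the $2(n-2)$ other pairs meeting $e$ is then counted with probability at most $1/(n-2)$. Each pair disjoint from $e$ is counted with probability at most $\binom{n-2}2^{-1}$. So $Z$ has conditional mean at most $4$, and $1/Z$ has conditional mean at least $1/4$. Bounding the maximum below by the average over the counted pairs, we get
\[
\E\max_e|h(e,\tau e)|\ \ge\ \frac14\binom n2^{-1}\sum_eM(e).
\]
The same argument for $\tau^{-1}$ handles $M'$. Hence $\mu\gtrsim\Psi/n^2$.

By \eqref{eq:one} we have $|L_{us}|\le n\mu$, so \eqref{eq:upper} gives $f_{\max}-\bar f\lesssim n^2\mu$. The positive part of $f-\bar f$ has mean $\mu/2$. Therefore $f-\bar f\ge\mu/4$ with probability $\gtrsim n^{-2}$. Draw $n^2$ uniform permutations, add one of value at least $\bar f$ found by the method of conditional expectations, and return the best.
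\end{proof}

{\bf [Step 3 -- Gaining from one move]:} A {\em move} assigns two rows to two columns, $u\mapsto s$ and $v\mapsto t$. Its {\em gain} is the quantity \eqref{eq:two}. A distribution on moves is {\em fair} if each row and each column is used with probability $2/n$. Maximizing the expected gain over fair distributions is a linear program with $O(n^4)$ variables.

\begin{lemma}\label{lem:move}
Some fair distribution has expected gain at least $\Phi/(2n^2)$.
\end{lemma}

\begin{proof}
Relabel the columns so that the identity attains $\Phi$. Let $G$ be the graph of pairs $e$ with $h(e,e)>0$. For $uv\in G$ consider the crossed move $u\mapsto v$, $v\mapsto u$. By \eqref{eq:two}, the gains of all crossed moves sum to $\langle L,Y\rangle+\frac{n-1}{n-3}\Phi$, where $Y$ is the symmetric matrix with
\[
Y_{uv}=\frac{n-1}{n-2}\ \text{ for }uv\in G,\qquad Y_{uu}=\frac{\deg_G(u)}{n-2},
\]
and zeros elsewhere. The entries of $Y$ are at most $5/4$, and row $u$ sums to $\frac n{n-2}\deg_G(u)$.

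Give each crossed move probability $\lambda=1/(2n^2)$. For each cell $(u,s)$, with probability
\[
\omega_{us}=\omega_0-\lambda\,\frac{n-1}n\,Y_{us},
\]
assign $u\mapsto s$ and choose the second row and column uniformly from the rest. Choose $\omega_0$ to make the total probability one. The subtracted mass is at least $\lambda|G|$, so $\omega_0\ge1/n^2$ and all $\omega_{us}$ are non-negative. By \eqref{eq:one}, these moves contribute $-\lambda\langle L,Y\rangle$. The expected gain is thus $\lambda\frac{n-1}{n-3}\Phi$.

It remains to check fairness. Let $\omega_u=\sum_s\omega_{us}=n\omega_0-\lambda\frac{n-1}{n-2}\deg_G(u)$. Row $u$ is used with probability
\[
\lambda\deg_G(u)+\frac{n-2}{n-1}\,\omega_u+\frac1{n-1}\sum_v\omega_v.
\]
This does not depend on $u$, so it equals $2/n$. The same holds for columns.
\end{proof}

{\bf [Step 4 -- A fair move preserves the quadratic part]:} After a move we face a problem of size $n-2$. Its objective is a constant, plus a linear term, plus the quadratic term given by the restriction of $w$. A linear term can be absorbed into the entries $C_{iikk}$, so this is again a problem with symmetric cost. Its average exceeds $\bar f$ by the gain of the move. Let $h'$ and $\Phi'$ be its versions of $h$ and $\Phi$.

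\begin{lemma}\label{lem:persist}
Let $n\ge8$. Every fair distribution satisfies $\E\Phi'\ge(1-8/n)\Phi-c_2\Psi/n^2$, where $c_2$ is an absolute constant.
\end{lemma}

\begin{proof}
Keep the labeling and the graph $G$ from Lemma \ref{lem:move}. Let $R$ and $S$ be the pairs of rows and of columns used by the move. Let $\chi_e$ indicate that $e$ avoids $R\cup S$. By fairness, $\E\chi_e\ge1-8/n$. The identity on $[n]\setminus(R\cup S)$ extends to a solution of the smaller problem, so
\begin{equation}\label{eq:phi'}
\Phi'\ \ge\ \sum_{e\in G}\chi_e\,h'(e,e).
\end{equation}
Vectors of the form $a_i+a_j$ keep that form under restriction. Hence $h'$ is obtained by restricting $h$ and projecting on both sides. Restricting a balanced $x$ to $[n]\setminus R$ gives degrees $-\sum_{u\in R}x_{iu}$, which sum to $2x_R$. So when $\chi_e=1$, formula \eqref{eq:proj} gives $h'(e,e)=h([e]+a_e,[e]+a'_e)$, where
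\[
a_e=\frac1{n-4}\sum_{i\in e}\sum_{u\in R}[iu]+\frac2{(n-3)(n-4)}[R]
\]
and $a'_e$ is defined in the same way from $S$. We estimate the resulting terms in \eqref{eq:phi'}.

The terms $h(e,e)$ contribute at least $(1-8/n)\Phi$ in expectation.

For the terms $h(a_e,[e])$, put $\xi_e=\sum_{i\in e}\sum_{u\in R\setminus e}h(iu,e)$. Then $|\xi_e|\le4M'(e)$. Fairness and \eqref{eq:bal} give $\E\xi_e=-\frac4nh(e,e)$. Hence
\[
|\E\chi_e\xi_e|\le|\E\xi_e|+\frac8n\cdot4M'(e)\le\frac{36}nM'(e).
\]
Since also $|h(R,e)|\le M'(e)$, we get $|\E\chi_eh(a_e,[e])|\lesssim M'(e)/n^2$. In the same way, $|\E\chi_eh([e],a'_e)|\lesssim M(e)/n^2$. These bounds sum to $O(\Psi/n^2)$.

For the last terms, expanding both arguments gives
\[
\chi_e|h(a_e,a'_e)|\ \lesssim\ \frac1{n^2}\sum_{i\in e}\Big(\sum_{u\in R\setminus e}M(iu)+\sum_{s\in S\setminus e}M'(is)\Big)+\frac\Psi{n^4}.
\]
Each $i$ lies in $n-1$ pairs $e$, and each $u$ or $s$ is used with probability $2/n$. So the expected sum over $e$ is again $O(\Psi/n^2)$.
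\end{proof}

{\bf [Step 5 -- The algorithm]:} The loss in Lemma \ref{lem:persist} is large only when random sampling already succeeds.

\begin{proof}[Proof of Theorem \ref{thm:adv}]
Consider the following recursive procedure. Obtain one candidate from Lemma \ref{lem:sample}. If $n\ge8$, obtain a second one by drawing a move from an optimal fair distribution and recursing on the smaller problem. Return the better candidate.

Put $\gamma=\min\{c_1/7,\ 1/(16+2c_2)\}$. We show by induction on $n$ that the expected value is at least $\bar f+\gamma\Phi/n$. If $n\le7$ or $\Psi\ge n\Phi$, the first candidate suffices. Otherwise, by Lemmas \ref{lem:move} and \ref{lem:persist}, the second candidate exceeds $\bar f$ in expectation by at least
\[
\frac\Phi{2n^2}+\frac{\gamma\,\E\Phi'}{n-2}\ \ge\ \frac\Phi{2n^2}+\frac\gamma n\Big(1-\frac{8+c_2}n\Big)\Phi\ \ge\ \frac{\gamma\Phi}n.
\]
Separately, fix the cell with the largest entry of $L$ and complete it by conditional expectations. By \eqref{eq:one} this gives value at least $\bar f+\max L_{us}$. By \eqref{eq:upper}, the better of the two outputs has advantage ratio $O(n)$.
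\end{proof}

\section{Quadratic Optimization over Doubly Stochastic Matrices}\label{sec:range}

\begin{theorem}\label{thm:range}
There is a randomized polynomial-time algorithm with range ratio $O(\sqrt n)$ for each of the following problems.
\begin{enumerate}
\item[(a)] Maximize $\tr(PXQX^T)$ plus a linear function, over $\ds(n)$ or over $\perm(n)$, where $P$ and $Q$ are arbitrary symmetric matrices. This includes the GW problem with $p=2$.
\item[(b)] Maximize a quadratic function that is convex on $\ds(n)$, over $\ds(n)$.
\end{enumerate}
\end{theorem}

{\bf [Step 1 -- It suffices to find two different values]:} In each case we write $f(X)=\ell(X)+\beta(X,X)$ on the feasible set, with $\ell$ affine and $\beta$ a symmetric bilinear form. We also fix a bound $U$ on $|\beta(X,X)|$.

In case (a) take $\beta(X,X')=\tr(AXBX'^T)$. Over $\ds(n)$, where $X=J/n+HXH$, we take $A=HPH$ and $B=HQH$. Over $\perm(n)$, we let $A$ and $B$ be the zero-diagonal matrices obtained by applying $\Pi$ to the off-diagonal parts of $P$ and $Q$. Then $h(ij,kl)=2A_{ij}B_{kl}$, and Lemma \ref{lem:decomp} gives the decomposition. By the Birkhoff-von Neumann theorem, in both settings we may take
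\[
U=\max_{\sigma,\sigma'\in\perm(n)}\sum_{ij}|A_{ij}|\,|B_{\sigma i,\sigma'j}|.
\]
In case (b) let $\beta(X,X)$ be the homogeneous quadratic part of $f$ evaluated at $HXH$. This form is positive semidefinite, and we take $U=\max_\sigma\beta(\sigma,\sigma)$.

\begin{lemma}\label{lem:diff}
Suppose we can find two feasible points whose values differ by at least $U/\alpha$ in expectation. Then we can achieve range ratio $1+4\alpha$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max\ell-\min\ell$. Linear assignment gives a maximizer and a minimizer of $\ell$, and their $f$-values differ by at least $\Lambda-2U$. Return the best of the four points. It exceeds $f_{\min}$ in expectation by some $\Delta\ge\max\{\Lambda-2U,\ U/\alpha\}$. On the other hand, $f_{\max}-f_{\min}\le\Lambda+2U\le(1+4\alpha)\Delta$.
\end{proof}

A {\em signed permutation} is a permutation matrix with some of its ones replaced by $-1$.

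\begin{lemma}\label{lem:signed}
Given signed permutations $Y$ and $Y'$, one can find two feasible points whose values differ by $\gtrsim|\beta(Y,Y')|$ in expectation.
\end{lemma}

\begin{proof}
Consider first $\ds(n)$. Split $Y$ and $Y'$ into positive and negative parts. This gives partial permutation matrices $Z,Z'$ with $|\beta(Z,Z')|\ge|\beta(Y,Y')|/4$. The matrix $HZH$ has zero row and column sums, and its entries are at least $-2/n$. Hence the four matrices
\[
X_{st}=J/n+(s\,HZH+t\,HZ'H)/4,\qquad s,t\in\{0,1\},
\]
are doubly stochastic. They satisfy $f(X_{11})-f(X_{10})-f(X_{01})+f(X_{00})=\beta(Z,Z')/8$. Two of them therefore have the required difference.

Now consider $\perm(n)$. Let $Y$ have signs $x_i$ in the cells $(i,\tau i)$, and let $Y'$ have signs $y_j$ in the cells $(j,\tau'j)$. Then
\begin{equation}\label{eq:beta}
\beta(Y,Y')=\sum_{ij}A_{ij}B_{\tau i,\tau'j}\,x_iy_j.
\end{equation}
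Color all rows and columns red or blue, independently and uniformly. Let $T_1$ be the set of red rows $i$ with $\tau i$ red, and $T_2$ the set of blue rows $j$ with $\tau'j$ blue. A non-zero term of \eqref{eq:beta} has $i\ne j$ and $\tau i\ne\tau'j$, so it has $i\in T_1$ and $j\in T_2$ with probability $1/16$.

Choose a permutation that agrees with $\tau$ on $T_1$ and with $\tau'$ on $T_2$, and apply Lemma \ref{lem:cube} to it. For $s,t\in\{\pm1\}$, let $z(s,t)$ equal $sx$ on $T\cap T_1$, equal $ty$ on $T\cap T_2$, and equal $1$ elsewhere. Then
\[
\E\sum_{s,t}st\,f(\sigma_{z(s,t)})=4\,\E\sum_{i\in T_1,\,j\in T_2}b_{ij}x_iy_j=\frac\kappa2\,\beta(Y,Y').
\]
Return the best and the worst of these four permutations.
\end{proof}

It remains to find signed permutations with $\E|\beta(Y,Y')|\gtrsim U/\sqrt n$.

\medskip
{\bf [Step 2 -- Product costs]:} Define
\[
N(\tau,\tau')=\sum_i\Big(\sum_jA_{ij}^2B_{\tau i,\tau'j}^2\Big)^{1/2}.
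\]

\begin{proposition}\label{prop:mixed}
In polynomial time one can find random $\tau,\tau'$ with $\E N(\tau,\tau')\gtrsim U/\sqrt n$.
\end{proposition}

\begin{proof}
Only absolute values matter, so assume that $A$ and $B$ are non-negative. Let $r=\lceil\sqrt n\rceil$, and mark the $r$ largest entries in each row of $A$ and of $B$. Let $(\sigma,\sigma')$ attain $U$. Call a term $A_{ij}B_{\sigma i,\sigma'j}$ heavy if one of its factors is marked, and light otherwise. Write $U=U_{\rm heavy}+U_{\rm light}$. We give one procedure for each part and keep the better result.

[Light terms]: Let $a_i$ be row $i$ of $A$ with all entries capped at its $r$-th largest entry. Define $b_k$ from $B$ in the same way. By the Cauchy-Schwarz inequality, $U_{\rm light}\le\sum_i\|a_i\|\|b_{\sigma i}\|$. Choose $\tau$ to maximize $\sum_i\|a_i\|\|b_{\tau i}\|$ by sorting, and choose $\tau'$ uniformly.

Fix $i$ and $k=\tau i$. The sum $Z=\sum_ja_{ij}^2b_{k,\tau'j}^2$ has mean $\zeta=\|a_i\|^2\|b_k\|^2/n$. Each capped row attains its maximum at least $r$ times, so every summand is at most $\|a_i\|^2\|b_k\|^2/r^2\le\zeta$. Hence $\E Z^2\le\zeta^2+\frac n{n-1}\zeta^2\le3\zeta^2$. H\"older's inequality, in the form $\E Z\le(\E\sqrt Z)^{2/3}(\E Z^2)^{1/3}$, gives $\E\sqrt Z\ge\sqrt{\zeta/3}$. Summing over $i$, we get $\E N\ge U_{\rm light}/\sqrt{3n}$.

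[Heavy terms]: Maximize $\sum A_{ij}B_{kl}z_{ikjl}$ over non-negative $y$ and $z$ subject to two conditions. First, the matrices $(y_{jl})$ and $(\sum_{jl}z_{ikjl})_{ik}$ have row and column sums at most one. Second, for each $(j,l)$, the matrix $(z_{ikjl})_{ik}$ has row and column sums at most $y_{jl}$. Each $i$ has at most $2r$ heavy terms. Taking $y=\sigma'$ and selecting the largest term of each $i$ shows that this linear program has value at least $U_{\rm heavy}/(2r)$.

Open each cell $(j,l)$ independently with probability $y_{jl}/8$. Each open cell independently draws a partial matching of {\em clients} $(i,k)$ with marginals $z_{ikjl}/y_{jl}$. This is possible because these marginals form a doubly substochastic matrix. Discard each open cell that shares a row or column with another open cell, together with its clients. Also discard each client that shares a row or column with another drawn client. Extend the surviving clients to a permutation $\tau$, and the surviving open cells to a permutation $\tau'$.

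Suppose $(j,l)$ is open with client $(i,k)$. The expected number of conflicts of each of the two kinds is at most $1/4$, so both survive with probability at least $1/2$. The term $A_{ij}B_{kl}$ is thus retained with probability at least $z_{ikjl}/16$. Each $i$ retains at most one term, so $\E N\ge U_{\rm heavy}/(32r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}(a)]
Take $\tau,\tau'$ from Proposition \ref{prop:mixed}. In \eqref{eq:beta}, choose the signs $y_j$ uniformly and then choose the signs $x_i$ optimally. Khintchine's inequality gives $\E\beta(Y,Y')\gtrsim\E N(\tau,\tau')$. Now apply Lemmas \ref{lem:signed} and \ref{lem:diff}.
\end{proof}

{\bf [Step 3 -- Convex costs]:} Here two simple candidates suffice.

\begin{proof}[Proof of Theorem \ref{thm:range}(b)]
Write $\beta(X,X)=\|\sum_{ik}X_{ik}v_{ik}\|^2$. The algorithm needs only the inner products of the vectors $v_{ik}$. Linear assignment finds a permutation attaining $D=\max_\sigma\sum_i\|v_{i,\sigma i}\|^2$. Giving it random signs yields $Y$ with $\E\beta(Y,Y)=D$.

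Next, for each cell $(i,k)$ find $\tau$ maximizing $\langle v_{ik},\sum_jv_{j,\tau j}\rangle$. Let $D'$ be the largest value of $\beta(\tau,\tau)$ among these $n^2$ permutations. If $\sigma$ attains $U$, then
\[
U=\sum_i\Big\langle v_{i,\sigma i},\sum_jv_{j,\sigma j}\Big\rangle\le\sum_i\|v_{i,\sigma i}\|\sqrt{D'}\le\sqrt{nDD'}.
\]
So $\max\{D,D'\}\ge U/\sqrt n$, and Lemmas \ref{lem:signed} and \ref{lem:diff} apply.
\end{proof}

\section{Lower Bounds for the Gromov-Wasserstein Problem}

\subsection{The advantage ratio}

We use the theorem of H\aa stad and Zuckerman \cite{Hastad,Zuckerman}. For every $\delta>0$, it is NP-Hard to distinguish $m$-vertex graphs with clique number at least $m^{1-\delta}$ (the YES case) from those with clique number at most $m^\delta$ (the NO case). Put $\theta=\lceil m^\delta\rceil$.

\medskip
{\bf [Step 1 -- Specifying the weights]:} Let $n\ge2m$, and define $n\times n$ matrices $A$ and $B$ as follows. For distinct $i,j\le m$, put $B_{ij}=1$, and put $A_{ij}=1$ if $ij$ is an edge and $A_{ij}=-2\theta$ if it is not. All other entries are zero. Then
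\[
g(\sigma):=\sum_{ij}A_{ij}B_{\sigma i,\sigma j}=\sum_{i,j\in V_\sigma}A_{ij},\qquad V_\sigma=\{i\le m:\sigma i\le m\}.
\]
Every subset of $[m]$ occurs as $V_\sigma$. In the YES case, $g_{\max}\ge m^{2-2\delta}/2$ for large $m$.

In the NO case, Tur\'an's theorem shows that any $v$ vertices span at least $v^2/\theta-v$ ordered non-adjacent pairs of distinct vertices. Hence, with $v=|V_\sigma|$,
\[
g(\sigma)\le v^2-2\theta(v^2/\theta-v)=2\theta v-v^2\le\theta^2.
\]

{\bf [Step 2 -- Making the average small]:} Take $n=m^2$. A random permutation then has $\E|V_\sigma|=1$, and
\[
|\bar g|\le2\theta\,\frac{m^2(m-1)^2}{n(n-1)}\le2\theta.
\]
So $g_{\max}-\bar g\lesssim n^\delta$ in the NO case, and $g_{\max}-\bar g\gtrsim n^{1-\delta}$ in the YES case.

\medskip
{\bf [Step 3 -- Realizing the weights by point clouds]:} Let $K=2\theta m$. The integer matrix $KI-A$ is diagonally dominant. It is therefore a sum of polynomially many matrices $uu^T$, where each $u\in\{0,\pm1\}^n$ has at most two non-zero entries. So it is the Gram matrix of $n$ explicit points with coordinates in $\{0,\pm1\}$. The same is true of $KI-B$. The matrices of squared distances are
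\[
P=2K(J-I)+2A,\qquad Q=2K(J-I)+2B.
\]
On permutations, $\tr(PXQX^T)$ equals $4g$ plus a constant. Both $HPH$ and $HQH$ are negative semidefinite, so this function is convex on $\ds(n)$ and is maximized at a permutation. The average $\bar g$ is easy to compute. Hence an algorithm with advantage ratio $n^{1-3\delta}$ separates the two cases for large $m$.

For general costs, take $n=2m$ and $f(X)=\sum_{ij}A_{ij}X_{ii}X_{jj}$. The set of fixed points in $[m]$ now plays the role of $V_\sigma$. The bounds of Step 1 and the bound $|\bar f|\le2\theta$ still hold, so the two cases differ by a factor $\gtrsim n^{2-4\delta}$. We have proved:

\begin{theorem}\label{thm:np}
Let $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has advantage ratio $n^{1-\epsilon}$ for the Euclidean GW problem, over $\ds(n)$ or over $\perm(n)$, and none has advantage ratio $n^{2-\epsilon}$ for general costs over $\perm(n)$. The same holds for randomized algorithms unless $\mathrm{RP}=\mathrm{NP}$.
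\end{theorem}

\subsection{The range ratio}

A test {\em distinguishes} two sequences of distributions if its error probability tends to zero under both. We use two hypotheses.

{\bf Planted clique.} For no $\delta>0$ does a randomized polynomial-time test distinguish $G(N,1/2)$ from the same graph with a clique added on $\lceil N^{1/2-\delta}\rceil$ uniformly random vertices.

{\bf Correlated graphs.} Let $A$ and $B$ be the $\pm1$ adjacency matrices, with zero diagonal, of two copies of $G(n,1/2)$. In the null case they are independent. In the planted case there is a hidden uniform permutation $\pi$, given which the pairs $(A_e,B_{\pi e})$ are independent with correlation $\rho=n^{-\delta}$. For no $\delta>0$ does a randomized polynomial-time test distinguish these cases.

The first hypothesis is standard. The second is more recent. Ding, Du and Li \cite{DDL} support it with lower bounds against polynomials of degree $O(1/\rho)$.

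We also need the restricted isometry theorem for bounded orthonormal systems \cite{RV}, \cite[Theorem 12.31]{FR}:
\begin{quote}
Take $D$ orthonormal functions on a probability space, each bounded by $1$ in absolute value. Let $V$ be the $m\times D$ matrix of their values at $m$ independent samples. There is an absolute constant $c_3$ such that, if $m\ge c_3s\log^4D$, then with probability tending to one as $D\to\infty$ we have $\|Vx\|^2\le2m\|x\|^2$ for all $x$ with at most $s$ non-zero entries.
\end{quote}

\begin{theorem}\label{thm:pc}
Assume the planted clique hypothesis, and let $\epsilon>0$. No randomized polynomial-time algorithm has range ratio $n^{1/2-\epsilon}$ for convex quadratic maximization over $\ds(n)$. None has range ratio $n^{1/4-\epsilon}$ for the Euclidean GW problem.
\end{theorem}

\begin{proof}
Fix $\delta$ small in terms of $\epsilon$. Take three disjoint sets $V_0,V_1,V_2$ of $m=\lfloor N/3\rfloor$ vertices, and let $A$ be the $\pm1$ adjacency matrix. For $(a,b)\in V_1\times V_2$ define
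\[
v_{ab}=(A_{ra}A_{rb})_{r\in V_0}\in\{\pm1\}^m.
\]
In the null case these $m^2$ vectors are the columns of a matrix $V$ as above. We may thus assume the stated inequality with $s=\lfloor m/\log^5m\rfloor$. In the planted case, with probability $1-o(1)$, each $V_i$ contains $t=\lfloor m^{1/2-2\delta}\rfloor$ clique vertices. This gives $t^2$ {\em special} vectors that all equal $1$ on the same $t$ coordinates.

[Convex costs]: Let $n=2m$. Place the vectors $v_{ab}$ in the top left $m\times m$ block of an $n\times n$ array by a uniformly random bijection. Put zero vectors in the other cells. Let $f(X)$ be the squared norm of the $X$-weighted sum of the array.

In the null case, a permutation uses at most $m$ non-zero vectors. Split them into at most $\lceil m/s\rceil$ groups of size at most $s$. The Cauchy-Schwarz inequality gives $f\le2m^2\lceil m/s\rceil\lesssim m^2\log^5m$. By convexity this holds on all of $\ds(n)$.

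In the planted case, the expected number of pairs of special cells sharing a row or column is at most $t^4/m=o(t^2)$. So with probability $1-o(1)$, at least $t^2/2$ special cells form a partial matching. It extends to a permutation using only zero cells. Hence $f_{\max}\ge t^5/4\gtrsim m^{5/2-10\delta}$.

Since $f\ge0$, a solution with range ratio $\alpha$ has value at least $f_{\max}/\alpha$. For $\alpha=2n^{1/2-\epsilon}$ this distinguishes the cases.

[Euclidean GW]: Let $n=2m^2$. The first cloud consists of the points $x_i=\pm v_{ab}$. The second lies on the line, with $t^2$ points $y_k$ at $1$ and the rest at $0$. (Repeated points can be separated by a negligible perturbation.) The $x_i$ have equal norms and sum to zero, so on $\ds(n)$
\[
\tr(PXQX^T)=\text{constant}+4\,\Big\|\sum_i(Xy)_i\,x_i\Big\|^2.
\]
In the null case the squared norm is at most $2mt^2$, by convexity and because $t^2\le s$. In the planted case its maximum is at least $t^5$. The quotient is $\gtrsim n^{1/4-3\delta}$, and we conclude as before.
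\end{proof}

\begin{theorem}\label{thm:corr}
Assume the correlated graphs hypothesis, and let $\epsilon>0$. No randomized polynomial-time algorithm has range ratio $n^{1/2-\epsilon}$ for the GW problem with $p=2$, over $\ds(n)$ or over $\perm(n)$.
\end{theorem}

\begin{proof}
We may assume $\epsilon<1/2$. Let $\rho=n^{-\epsilon/2}$, $P=3(J-I)+A$ and $Q=3(J-I)+B$. The off-diagonal entries are $2$ or $4$, so $P$ and $Q$ are $q$-th powers of metrics for every $q\ge1$. The matrices $XX^T$ and $X^TX$ are doubly stochastic. Expanding therefore gives, uniformly on $\ds(n)$,
\[
\tr(PXQX^T)=f_0+\tr(AXBX^T)+O(n),\qquad f_0=9n^2+3\langle A+B,J\rangle.
\]
The middle term is a convex combination of the sums $F(\sigma,\sigma')=\sum_{ij}A_{ij}B_{\sigma i,\sigma'j}$.

Condition on $\pi$, chosen arbitrarily in the null case. Each of the independent pairs $(A_e,B_{\pi e})$ affects at most four terms of $F(\sigma,\sigma')$. By the bounded differences inequality and a union bound, with probability $1-o(1)$ all $(n!)^2$ sums lie within $O(\eta)$ of their means, where $\eta=n^{3/2}\sqrt{\log n}$.

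In the null case all means vanish, so every feasible value is at most $f_0+O(\eta)$. In the planted case all means are non-negative, and $F(\pi,\pi)$ has mean $\rho n(n-1)$. Thus $f_{\min}\ge f_0-O(\eta)$ and $f_{\max}\ge f_0+\rho n^2/2$. A solution with range ratio $2n^{1/2-\epsilon}$ has value at least $f_0+n^{3/2+\epsilon/2}/4-O(\eta)$, which distinguishes the cases.
\end{proof}

\subsection{Relation to prior work}

Several ingredients are borrowed. The decomposition in Lemma \ref{lem:decomp} is the one into irreducible representations used by Barvinok and Stephen \cite{BS}, in whose character formulas $2$-cycles appear alongside fixed points. Bollob\'as and Scott \cite{BoS} use random families of disjoint transpositions, as in Lemma \ref{lem:cube}, to bound the discrepancy of two graphs. The split into heavy and light terms, and the rounding of the heavy terms, are adapted from \cite{MMS}. The two candidates for convex costs follow the $\sqrt k$-approximation for sparse PCA in \cite{CPR}. Adding a multiple of $J-I$ to reach Euclidean distance matrices is the device used by Soh \cite{Soh}. Planted cliques were linked to sparse PCA and to restricted isometries in \cite{BeR,WBP}.

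The main new ingredient is the iteration of fair crossed moves, with its errors charged to random sampling. Together with Theorem \ref{thm:np}, it determines the exponent of the advantage ratio. For the range ratio, the new points are that the factor $\sqrt n$ survives cancellation between signs, and that multiplying pairs of columns amplifies a planted clique to a matching lower bound. The exponent of the range ratio remains open for the Euclidean GW problem and for general indefinite costs.

\section{AI Disclosure}

The results and the text of this paper were produced by the Claude language model, taking \cite{Soh} as a starting point.

\end{document}
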